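\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{booktabs,algorithm,algorithmic,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bn}{\bar{n}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}

\title{A Square-Root Law for Sparse Stochastic Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic zeroth-order (SZO) methods optimize a Lipschitz-continuous, nonconvex objective by searching for a point where its Gaussian smoothing has squared gradient norm at most $\epsilon$. Known bounds for this task grow at least linearly in the number of perturbed parameters. We show that two-point stochastic gradient descent needs only $\bigO(\sqrt{\omega_3}\,L^3\Delta/(\mu\epsilon^2))$ function evaluations, where $L$ is the Lipschitz constant, $\Delta$ the initial gap, $\mu$ the smoothing parameter, and $\omega_3$ the expected number of features that are active in all of three independent inputs. The latter is at most the expected number $\bn$ of active features, and can stay bounded while $\bn$ grows. When $\mu$ is set by a target approximation error, this lowers the complexity $\bigO(\bn^3/\epsilon^2)$ of Sokolov et al.\ (2018) to $\bigO(\bn/\epsilon^2)$ or less, and the best known dimension factor for dense problems from $n^{3/2}$ to $n$. We also prove a lower bound for all adaptive randomized algorithms. For fixed $\mu$, high dimension, and any sufficiently balanced sparsity pattern, it matches the upper bound in all parameters.
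\end{abstract}

\section{Introduction}

Gaussian smoothing turns a Lipschitz-continuous function $f$ into a differentiable function $f_\mu$ whose gradient can be estimated from two function values \cite{NS17}. This makes stochastic gradient descent available to learners that observe only the loss of their predictions. The usual price is a polynomial factor in the dimension $n$. \citet{SHOR18} observed that in structured prediction each input activates few features, and that it suffices to perturb these. Their main theorem replaces $n$ by the expected number $\bn$ of active features. With learning rates $h_k$, its noise term is $\frac12L_1(\bn+4)^2L^2\sum_kh_k^2$, where $L_1$ is the Lipschitz constant of $\nabla f_\mu$, which they bound by $\sqrt{\bn}L/\mu$.

Analyses of this kind multiply the largest curvature of $f_\mu$ by the squared length of an update. Both factors can be sharpened by known means, to $L/\mu$ \cite{DBW12} and to $\bigO(h_k^2\bn L^2)$ \cite{Shamir17}. Neither can be improved further in the worst case, so the argument stops at a linear dependence on $\bn$. However, $f_\mu$ cannot have its largest curvature in all directions at once, and a zeroth-order update points in a nearly random direction. Moreover, an update computed on one input affects the loss on another only through the features they share.

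This paper turns these two observations into a sharp bound. Let $p_i$ be the probability that feature $i$ is active, so that $\bn=\sum_ip_i$. We show that the complexity is governed by $(\sum_ip_i^3)^{1/2}\le\sqrt{\bn}$. Theorem~\ref{thm:upper} gives the upper bound, for the algorithm of \cite{SHOR18} with a symmetric difference and a frequency cutoff, under the same assumptions and for the same criterion. Theorem~\ref{thm:lower} gives a lower bound that allows arbitrary queries and arbitrary reuse of inputs. It applies to each sparsity pattern that satisfies its conditions, and it shows that in high dimension no technique, including variance reduction, improves the rate.

\section{Related Work}

Table~\ref{tab:rates} lists guarantees for the gradient of the smoothed objective. The best previous ones we know of are due to \citet{LZJ22} and, with variance reduction, to \citet{CXL23}. On dense problems our bound improves the first by a factor $\sqrt n$, and improves the second when $n\gg L^2/\epsilon$. The Gaussian estimator of \cite{WCS26} saves iterations, but uses $2n$ evaluations in each.

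\begin{table}[t]
\caption{Leading terms of the number of evaluations needed for squared gradient norm $\epsilon$ of the smoothed objective, with $L=\Delta=1$. Starred results smooth over a ball; radius $\mu\sqrt n$ corresponds to our $\mu$.}
\label{tab:rates}
\centering
\begin{tabular}{lll}
\toprule
 & Smoothing parameter $\mu$ & Approximation error $\alpha$\\
\midrule
Nesterov and Spokoiny \cite{NS17} & $n^{5/2}/(\mu\epsilon^2)$ & $n^3/(\alpha\epsilon^2)$\\
Sokolov et al.\ \cite{SHOR18} & $\bn^{5/2}/(\mu\epsilon^2)$ & $\bn^3/(\alpha\epsilon^2)$\\
Lin et al.$^*$ \cite{LZJ22} & $n/(\mu\epsilon^2)$ & $n^{3/2}/(\alpha\epsilon^2)$\\
Chen et al.$^*$ \cite{CXL23} & $n/(\mu\epsilon^{3/2})$ & $n^{3/2}/(\alpha\epsilon^{3/2})$\\
\midrule
This paper, dense & $\sqrt n/(\mu\epsilon^2)$ & $n/(\alpha\epsilon^2)$\\
This paper, sparse ($\omega_3\le\bn$) & $\sqrt{\omega_3}/(\mu\epsilon^2)$ & $\sqrt{\bn\omega_3}/(\alpha\epsilon^2)$\\
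\bottomrule
\end{tabular}
\end{table}

A related line of work concerns Goldstein stationarity, which asks only that some average of gradients within distance $\delta$ be small. \citet{KS24} attain it with $\bigO(n/(\delta\epsilon^{3/2}))$ evaluations, in our convention for $\epsilon$. Matching lower bounds in suitable parameter ranges were proved on balls \cite{Zhang26} and on the whole space \cite{XY26}. A Goldstein guarantee does not bound $\nabla f_\mu$ at the output, so these results do not determine the complexity studied here.

That the trace of the Hessian can replace the dimension is known for smooth objectives, under an assumption on the spectrum \cite{Yue23,Malladi23}. We use the same idea, but derive the spectral bound from smoothing alone. The symmetric difference and its analysis by concentration come from \citet{Shamir17}. Rates in terms of feature frequencies appear in first-order convex optimization \cite{DJM13}. Our lower bound counts the information in Gaussian linear measurements of a hidden sign vector, as in \cite{ACD13,DJWW15}; Gaussian noise in a linear feature model is also used in \cite{XY26} to handle sample reuse. The hard losses and the argument that links this information to $\nabla f_\mu$ are, to our knowledge, new.

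\section{Optimal Sparse Zeroth-Order Optimization for Nonconvex Objectives}

\subsection{Problem Statement}

The objective is $f(w)=\E_x[F(w,x)]$ for $w\in\R^n$, with $\E_x|F(0,x)|<\infty$. Each input $x$ has an observable set $A(x)\subseteq[n]$ of active features. As in \cite{SHOR18}, we assume that $F(\cdot,x)$ is $L$-Lipschitz, that it depends only on the coordinates in $A(x)$, and that $f^*=\inf f$ is finite. For a standard Gaussian vector $u$ and $\mu>0$, let
\[
f_\mu(w)=\E_u[f(w+\mu u)],\qquad\text{and fix }\Delta>0\text{ with }f_\mu(0)-f^*\le\Delta .
\]
The task is to output $\hat w$ with $\E\norm{\nabla f_\mu(\hat w)}^2\le\epsilon$. Sparsity is described by the frequencies and their power sums,
\[
p_i=\PP(i\in A(x)),\qquad \omega_j(J)=\sum_{i\in J}p_i^j,\qquad\omega_j=\omega_j([n]).
\]
Thus $\omega_j$ is the expected number of features common to $j$ independent inputs, and $\omega_3\le\omega_2\le\omega_1=\bn$. We assume $\bn>0$.

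We write $u_C$ for $u$ with the coordinates outside $C$ set to zero, and likewise $\nabla_C$ for gradients. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the \emph{Frobenius} norm of a matrix or tensor. For random quantities, $\norm{X}_{L^2}=(\E\norm{X}^2)^{1/2}$.

All proofs take $\mu=L=1$. The general case follows by passing to the loss $F(\mu w,x)/(\mu L)$, which replaces
\begin{equation}\label{eq:scale}
(\Delta,\ \epsilon,\ h_k)\quad\text{by}\quad\bigl(\Delta/(\mu L),\ \epsilon/L^2,\ h_kL/\mu\bigr).
\end{equation}

We use two standard facts about a standard Gaussian $z\in\R^d$. First, a $\lambda$-Lipschitz function of $z$ has variance at most $\lambda^2$, and exceeds its mean by $r\ge0$ with probability at most $e^{-r^2/(2\lambda^2)}$ \cite{BLM13}. Second, let $V:\R^d\to\R^d$ be smooth, with $V$ and its Jacobian $DV$ of polynomial growth. The second-order Stein identity \cite{BZ21} states that
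\[
\E\bigl(\langle V(z),z\rangle-\tr DV(z)\bigr)^2=\E\norm{V(z)}^2+\E\tr\bigl(DV(z)^2\bigr).
\]
Since $\tr(DV^2)\le\norm{DV}^2$ and $|\tr DV|\le\sqrt d\,\norm{DV}$, it implies
\begin{equation}\label{eq:stein}
\norm{\langle V(z),z\rangle}_{L^2}\le\norm{V(z)}_{L^2}+2\sqrt d\,\norm{DV(z)}_{L^2}.
\end{equation}

\subsection{Convergence Analysis}

The first lemma collects standard properties of Gaussian smoothing. What matters is that part (b) holds in Frobenius norm. The proof is in the supplementary material.

\begin{lemma}\label{lem:smooth}
Let $\psi:\R^n\to\R$ be $1$-Lipschitz, $G(w)=\E\psi(w+u)$, and $Y=\frac12(\psi(w+u)-\psi(w-u))$. Then $G$ is smooth, and for every $w$:
\begin{itemize}
\item[(a)] $\nabla G(w)=\E\nabla\psi(w+u)=\E[\psi(w+u)u]=\E[Yu]$;
\item[(b)] $\norm{\nabla G(w)}\le1$, $\norm{\nabla^2G(w)}\le1$, and $\norm{\nabla^3G(w)}\le\sqrt2$;
\item[(c)] $\PP(\pm Y\ge r)\le e^{-r^2/2}$ for $r\ge0$ and either sign, $\E Y^2\le1$, and $\E Y^4\le16$.
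\end{itemize}
\end{lemma}

The quadratic term of a Taylor expansion shows where the gain comes from. A Gaussian step in $d$ coordinates has expected squared length $d$, but for $H=\nabla^2G(w)$ and $|C|=d$,
\[
\E[u_C^\top Hu_C]=\sum_{i\in C}H_{ii}\le\sqrt d\,\norm H\le\sqrt d .
\]
An actual update is harder to analyze, because its length depends on $u$ and the Hessian changes along the step. The next lemma handles both effects.

\begin{lemma}\label{lem:taylor}
Let $G$ be as in Lemma~\ref{lem:smooth}, $C\subseteq[n]$, $d=|C|$, $h>0$, and $\varphi(t)=G(w-tu_C)$. Let $Y$ be any random variable, possibly dependent on $u$, that satisfies the tail bounds in Lemma~\ref{lem:smooth}(c). Define
\[
R_1=\varphi(hY)-\varphi(0)-hY\varphi'(0),\qquad R_2=R_1-\tfrac12h^2Y^2\varphi''(0).
\]
Then $\E|R_1|\le12h^2\sqrt d$ and $\E|R_2|\le30h^3d$.
\end{lemma}

\begin{proof}
Assume $d\ge1$, and identify vectors supported on $C$ with $\R^d$. For fixed $t$, set
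\[
V_1(z)=\nabla_CG(w-tz)-\nabla_CG(w),\qquad V_2(z)=V_1(z)+t\,\nabla^2_{CC}G(w)\,z .
\]
Lemma~\ref{lem:smooth}(b) gives
\[
\norm{V_1}\le|t|\norm z,\qquad\norm{DV_1}\le|t|,\qquad
\norm{V_2}\le t^2\norm z^2/\sqrt2,\qquad\norm{DV_2}\le\sqrt2\,t^2\norm z .
\]
Let $\rho_1(t)=\varphi'(t)-\varphi'(0)$ and $\rho_2(t)=\rho_1(t)-t\varphi''(0)$, so that $\rho_j(t)=-\langle V_j(u_C),u_C\rangle$. By \eqref{eq:stein} and $\E\norm{u_C}^4\le3d^2$,
\[
\norm{\rho_1(t)}_{L^2}\le3|t|\sqrt d,\qquad
\norm{\rho_2(t)}_{L^2}\le\bigl(\sqrt{3/2}+2\sqrt2\bigr)t^2d\le4.1\,t^2d .
\]
We have $R_j=\int_0^{hY}\rho_j(t)\,dt$. A given $t\neq0$ lies between $0$ and $hY$ with probability at most $e^{-t^2/(2h^2)}$. The Cauchy--Schwarz inequality therefore gives
\[
\E|R_j|\le\int_\R\norm{\rho_j(t)}_{L^2}\,e^{-t^2/(4h^2)}\,dt .
\]
The claims follow from $\int_\R|t|e^{-t^2/(4h^2)}dt=4h^2$ and $\int_\R t^2e^{-t^2/(4h^2)}dt=4\sqrt\pi h^3$.
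\end{proof}

Algorithm~\ref{alg} uses Symmetric Sparse Perturbations (SZO-SSP). It perturbs all active features and updates those in a set $J$. For $J=[n]$, it differs from the algorithm SZO-SP of \cite{SHOR18} only in the symmetric difference.

\begin{algorithm}[H]
\caption{SZO-SSP}\label{alg}
\begin{algorithmic}
\STATE Input: learning rates $h_k>0$, smoothing parameter $\mu>0$, feature set $J\subseteq[n]$. Set $w_0=0$.
\FOR{$k=0,\dots,N-1$}
\STATE Draw a fresh input $x_k$ and a standard Gaussian vector $\bu_k$ supported on $A(x_k)$.
\STATE $Y_k=\bigl(F(w_k+\mu\bu_k,x_k)-F(w_k-\mu\bu_k,x_k)\bigr)/(2\mu)$.
\STATE $w_{k+1}=w_k-h_kY_k\,(\bu_k)_J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every $J$, every $N\ge1$, and all deterministic learning rates, Algorithm~\ref{alg} satisfies
\[
\sum_{k<N}h_k\,\E\norm{\nabla_Jf_\mu(w_k)}^2\le f_\mu(w_0)-f^*+\frac{L^3}{\mu}\sum_{k<N}\kappa_kh_k^2,
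\]
where
\[
\kappa_k=\min\Bigl\{12\sqrt{\omega_2(J)},\ \ 4\sqrt{\omega_3(J)}+30\,\omega_2(J)\frac{h_kL}{\mu}\Bigr\}\le12\sqrt{\bn}.
\]
\end{thm}

\begin{proof}
Condition on $w_k=w$ and drop the index $k$. The next iterate is $w^+=w-hYu_B$, where $B=A(x)\cap J$. Let $G_x(w)=\E_uF(w+u,x)$, so that $f_1=\E_xG_x$. By Lemma~\ref{lem:smooth}(a), $\E[Yu_B]=\nabla_Jf_1(w)$.

Let $x'$ be an independent input and $C=B\cap A(x')$. Then $\E|C|=\omega_2(J)$, and $G_{x'}(w-tu_B)=G_{x'}(w-tu_C)$ for all $t$. Apply Lemma~\ref{lem:taylor} to $G_{x'}$ conditionally on $(x,x')$, and then average. With $H=\nabla^2f_1(w)$, its two bounds give
\begin{align}
\E f_1(w^+)-f_1(w)+h\norm{\nabla_Jf_1(w)}^2&\le12h^2\,\E\sqrt{|C|}\le12h^2\sqrt{\omega_2(J)},\label{eq:first}\\
\E f_1(w^+)-f_1(w)+h\norm{\nabla_Jf_1(w)}^2&\le\tfrac12h^2\,\E[Y^2u_B^\top Hu_B]+30h^3\omega_2(J).\label{eq:second}
\end{align}
Given $x$, the quadratic form $u_B^\top Hu_B$ has mean $\sum_{i\in B}H_{ii}$ and variance $2\norm{H_{BB}}^2$. Lemma~\ref{lem:smooth}(c) and Cauchy--Schwarz yield
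\[
\E[Y^2u_B^\top Hu_B]\le\sum_{i\in J}p_i|H_{ii}|+4\sqrt2\;\E\norm{H_{BB}} .
\]
Let $r_i$ be the expected squared norm of row $i$ of $\nabla^2G_{x'}(w)$. This row vanishes unless $i\in A(x')$. Hence Lemma~\ref{lem:smooth}(b) gives $\sum_ir_i\le1$ and $r_i\le p_i$. By Cauchy--Schwarz, row $i$ of $H$ satisfies $\norm{H_i}^2\le p_ir_i$. It follows that
\[
\sum_{i\in J}p_i|H_{ii}|\le\sum_{i\in J}p_i^{3/2}r_i^{1/2}\le\sqrt{\omega_3(J)},\qquad
\E\norm{H_{BB}}^2\le\sum_{i\in J}p_i\norm{H_i}^2\le\omega_3(J).
\]
Since $(1+4\sqrt2)/2\le4$, the smaller of the right-hand sides of \eqref{eq:first} and \eqref{eq:second} is at most $\kappa_kh_k^2$. Take total expectations, sum over $k$, and use $f_1\ge f^*$.
\end{proof}

Only first moments of the sparsity pattern enter the theorem.\footnote{The proof in \cite{SHOR18} bounds $\E(|A(x)|+4)^2$ by $(\bn+4)^2$. That step needs $\bn$ to control the second moment of $|A(x)|$. No such condition is needed here.} Features of frequency at most $\epsilon/(2L^2)$ contribute at most $\epsilon/2$ to the squared gradient norm, however many there are. Leaving them untrained controls the term in $\omega_2(J)$, and gives the following bounds. The calculation is in the supplementary material.

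\begin{corr}\label{cor:upper}
Let $\hat w$ be drawn uniformly from $w_0,\dots,w_{N-1}$. Then $\E\norm{\nabla f_\mu(\hat w)}^2\le\epsilon$ in each of the following settings:
\begin{align*}
\text{(a)}\quad&J=[n],& h_k&=\frac{\mu\epsilon}{24\sqrt{\bn}\,L^3},& N&\ge48\,\frac{\sqrt{\bn}\,L^3\Delta}{\mu\epsilon^2};\\
\text{(b)}\quad&J=\Bigl\{i:p_i>\frac{\epsilon}{2L^2}\Bigr\},& h_k&=\frac{\mu\epsilon}{30\sqrt{\omega_3}\,L^3},& N&\ge100\,\frac{\sqrt{\omega_3}\,L^3\Delta}{\mu\epsilon^2}.
\end{align*}
The choice $\mu=\alpha/(L\sqrt{\bn})$ ensures $|f_\mu-f|\le\alpha$. The two bounds on $N$ then equal $48\,\bn L^4\Delta/(\alpha\epsilon^2)$ and $100\sqrt{\bn\omega_3}\,L^4\Delta/(\alpha\epsilon^2)$.
\end{corr}

Setting (a) requires no knowledge of the individual frequencies.

\subsection{Lower Bound}

Fix the distribution of the active set $A$, which the algorithm may know. An \emph{instance} consists of an input distribution with this law of $A(x)$ and a loss satisfying the assumptions above. An algorithm with budget $N$ sees the active sets of independent inputs $x_1,x_2,\dots$ for free. It adaptively chooses $N$ pairs $(w,j)$, receives $F(w,x_j)$ for each, and outputs any $\hat w\in\R^n$. It may be randomized and may repeat indices $j$. Write
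\[
p_{\max}=\max_ip_i,\qquad m=\omega_3/p_{\max}^2 .
\]
When all frequencies are equal, $m=\bn$. Note also that $\sum_{i\in A}p_i^2$ has mean $\omega_3$. The first condition below says that no input exceeds this mean by more than a factor $K$.

\begin{thm}\label{thm:lower}
Let $K\ge1$, and suppose that
\[
\sum_{i\in A}p_i^2\le K\omega_3\ \text{ a.s.},\qquad
\min_ip_i\ge\frac{2^{10}K\epsilon}{L^2},\qquad
m\ge\frac{3L^2}{\epsilon},\qquad
\Delta\ge10\sqrt K\mu L .
\]
For every algorithm with budget
\[
N\le2^{-25}K^{-5/2}\min\Bigl\{\frac{\sqrt{\omega_3}\,L^3\Delta}{\mu\epsilon^2},\ \frac{mL^2}{\epsilon}\Bigr\},
\]
there is an instance on which $\E\norm{\nabla f_\mu(\hat w)}^2>\epsilon$.
\end{thm}

The hard loss is a periodic bowl, tilted by a hidden sign vector and cut off at zero. There are two ways to make its smoothed gradient small. One is to cancel the tilt, which requires learning most of the signs. The other is to descend to the cutoff. This is costly because the error in an estimate of the tilt moves the iterate up the sides of the bowl.

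\begin{proof}
Set
\[
\gamma=2^{10}K\epsilon,\qquad M=\sqrt{K\omega_3},\qquad
\sigma_i=\frac{p_i}{4M},\qquad\theta_i=\sqrt{\gamma/p_i},\qquad c=e^{-1/2}.
\]
The hypotheses give $\gamma\le1$, $\theta_i\le1$, and
\begin{gather}
\sum_{i\in A}\sigma_i^2\le\frac1{16},\qquad\sigma_i^2\le\frac1{16Km},\qquad m\ge\gamma m\ge3072K,\qquad M\ge\gamma\sqrt{Km},\label{eq:par}\\
\gamma^2N\le\frac{M\Delta}{32K},\qquad\gamma N\le\frac m{50}.\label{eq:budget}
\end{gather}

\emph{Step 1: The instances.} An input is a pair $x=(A,\xi)$, with $\xi$ standard Gaussian in $\R^n$ and independent of $A$. For $v\in\{-1,1\}^n$, let $\eta_i=\theta_iv_i+\xi_i$ and
\[
Z_v(w,x)=\frac\Delta2+\sum_{i\in A}\sigma_i\bigl(c-\cos w_i-\eta_i\sin w_i\bigr).
\]
Call $x$ \emph{regular} if $\sum_{i\in A}\sigma_i^2\xi_i^2\le1/4$. Define $F^v(w,x)=\max\{Z_v(w,x),0\}$ for regular $x$, and $F^v(w,x)=0$ otherwise. Let $f^v=\E_xF^v$.

We have $|\partial_iZ_v|\le\sigma_i(2+|\xi_i|)$ for $i\in A$, so every $F^v(\cdot,x)$ is $1$-Lipschitz. Given $A$, the function $\xi\mapsto(\sum_{i\in A}\sigma_i^2\xi_i^2)^{1/2}$ has mean at most $1/4$ and Lipschitz constant at most $\max_i\sigma_i$. Hence $x$ is irregular with conditional probability at most $e^{-m/2}$.

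Gaussian smoothing multiplies $\sin$ and $\cos$ by $c$. Given $A$, the variable $Z_v(w+u,x)$ therefore has mean $\Delta/2-cX_A(w,v)$, where
\[
X_A(w,v)=\sum_{i\in A}\sigma_i\bigl(\theta_iv_i\sin w_i-1+\cos w_i\bigr).
\]
Its summands are independent, so its variance is at most $\sum_{i\in A}\sigma_i^2\,\E(1+\eta_i^2)\le3/16$. As $X_A(0,v)=0$, we get $f_1^v(0)\le\Delta/2+\sqrt3/4\le\Delta$. Since $f^v\ge0$, each $v$ defines an instance.

\emph{Step 2: Information.} Draw $v$ uniformly. Consider an ideal run in which a query returns $Z_v(w,x_j)$ and the algorithm uses its positive part. The real and ideal runs agree until an irregular input is queried. The noise $\xi$ of an input is independent of the past when that input is first queried. So the runs differ with probability at most $Ne^{-m/2}$. We analyze the ideal run until the last paragraph of the proof.

Let $\T$ consist of the algorithm's random seed, the active sets, and the answers. Let $P_v$ be its law given $v$. Query $k$ reveals one known linear form in the vector $\eta$ of the queried input. Orthogonalize this form against the earlier forms for the same input, and normalize it to a unit vector $e_k$. If nothing remains, put $e_k=0$; the answer is then determined by the past. Otherwise the new information is $\langle e_k,\eta\rangle$. Orthogonal components of a standard Gaussian are independent, so given the past this variable is normal with mean $\sum_ie_{k,i}\theta_iv_i$ and variance one.

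Let $v^{(i)}$ be $v$ with sign $i$ flipped. The chain rule for relative entropy gives
\[
\mathrm{KL}(P_v\,\|\,P_{v^{(i)}})=2\theta_i^2\sum_{k=1}^N\E[e_{k,i}^2\mid v].
\]
Put $I_i=I(v_i;\T\mid v_{-i})=\E_v\mathrm{KL}\bigl(P_v\,\|\,\frac12(P_v+P_{v^{(i)}})\bigr)$. By convexity, $I_i\le\theta_i^2\sum_k\E e_{k,i}^2$. We obtain
\begin{equation}\label{eq:info}
\sum_ip_iI_i\le\gamma N,\qquad I(v_S;\T)\le\sum_{i\in S}I_i\quad\text{for all }S\subseteq[n].
\end{equation}
The first inequality uses $p_i\theta_i^2=\gamma$. The second is the chain rule together with independence of the signs: for $i\notin S'$, $I(v_i;\T\mid v_{S'})=I(v_i;\T,v_{S'})\le I(v_i;\T,v_{-i})=I_i$.

\emph{Step 3: The output rarely reaches the cutoff.} Let $\beta=4M/\gamma$, so that $\beta\sigma_i\theta_i^2=1$ for all $i$. For fixed $S$ and $w$, the inequalities $\cosh s\le e^{s^2/2}$ and $\sin^2s\le2(1-\cos s)$ give
\[
\E_ve^{\beta X_S(w,v)}\le\exp\Bigl(\sum_{i\in S}\beta\sigma_i\bigl(\tfrac12\sin^2w_i-1+\cos w_i\bigr)\Bigr)\le1 .
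\]
The positive part thus satisfies $\E_ve^{\beta X_S^+(w,v)}\le2$. We use the Donsker--Varadhan inequality $\E_PU\le\mathrm{KL}(P\|Q)+\log\E_Qe^U$, with $P$ the law of $(v_S,\hat w)$ and $Q$ the product of its marginals. It gives
\[
\beta\,\E X_S^+(\hat w,v)\le I(v_S;\T)+\log2 .
\]
From now on, $x=(A,\xi)$ and $u$ are fresh draws, independent of $(v,\T)$. Averaging over $S=A$ and using \eqref{eq:info} gives $\E X_A^+(\hat w,v)\le(\gamma N+1)/\beta$.

Let $\mathcal E$ be the event that $x$ is regular and $Z_v(\hat w+u,x)>0$. If $Z_v(\hat w+u,x)\le0$, then either $X_A(\hat w,v)\ge\Delta/4$, or $Z_v(\hat w+u,x)$ is at least $\Delta/4$ below its mean given $(v,\hat w,A)$. By the Markov and Chebyshev inequalities, \eqref{eq:par}, and \eqref{eq:budget},
\begin{equation}\label{eq:cut}
\begin{split}
\PP(\mathcal E^c)&\le\frac{\gamma(\gamma N+1)}{M\Delta}+\frac3{\Delta^2}+e^{-m/2}\\
&\le\frac1{32K}+\frac1{10K\sqrt m}+\frac3{100K}+e^{-m/2}\le\frac1{10K}.
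\end{split}
\end{equation}

\emph{Step 4: Many signs are guessed wrongly.} Let $g_i=p_i\sigma_i\theta_i$. Then
\[
g_i^2=\gamma p_i\sigma_i^2,\qquad\norm g^2=\frac{\gamma}{16K}=64\epsilon,\qquad
\frac{g_i^2}{\norm g^2}=\frac{p_i^3}{\omega_3}\le\frac{p_i}m .
\]
Let $W=\{i:v_i\sin\hat w_i\cos\hat w_i\le0\}$. If $v_i$ and $\hat w$ were independent, $i$ would belong to $W$ with probability at least $1/2$. Pinsker's inequality therefore gives $\PP(i\in W)\ge\frac12-\sqrt{I_i/2}$. By Jensen's inequality, \eqref{eq:info}, and \eqref{eq:budget},
\begin{equation}\label{eq:wrong}
\sum_ig_i^2\,\PP(i\in W)\ge\norm g^2\Bigl(\frac12-\sqrt{\frac{\gamma N}{2m}}\Bigr)\ge0.4\norm g^2 .
\end{equation}

\emph{Step 5: The gradient is large.} Put $b_i=\sin\hat w_i-\theta_iv_i\cos\hat w_i$. For $i\in W$ we have $|b_i|=|\sin\hat w_i|+\theta_i|\cos\hat w_i|\ge\theta_i$. Define $t_i=g_i\theta_i/b_i$ for $i\in W$ and $t_i=0$ otherwise, so that $\norm t\le\norm g$. Let
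\[
\Gamma=\langle\nabla Z_v(\hat w+u,x),t\rangle=\sum_{i\in A}\sigma_it_i\bigl(\sin(\hat w_i+u_i)-\eta_i\cos(\hat w_i+u_i)\bigr).
\]
By Lemma~\ref{lem:smooth}(a), $\E\langle\nabla f^v_1(\hat w),t\rangle=\E[\mathbf 1_{\mathcal E}\Gamma]$. Given $(v,\hat w,A)$, the mean of $\Gamma$ is
\[
\bar\Gamma=c\sum_{i\in A}\sigma_it_ib_i=c\gamma\sum_{i\in A\cap W}\sigma_i^2\ \in\ \bigl[0,\ cK\norm g^2\bigr].
\]
Its conditional variance is at most $3\norm g^2\max_i\sigma_i^2\le3\norm g^4/(\gamma m)\le\norm g^4/1024$. Moreover, \eqref{eq:wrong} gives $\E\bar\Gamma\ge0.4c\norm g^2$. Together with \eqref{eq:cut},
\[
\E[\mathbf 1_{\mathcal E}\Gamma]\ge\E\bar\Gamma-\E[\mathbf 1_{\mathcal E^c}\bar\Gamma]-\E|\Gamma-\bar\Gamma|
\ge\Bigl(0.4c-0.1c-\frac1{32}\Bigr)\norm g^2\ge0.15\norm g^2 .
\]
Hence $\E\norm{\nabla f_1^v(\hat w)}\ge0.15\norm g=1.2\sqrt\epsilon$ in the ideal run.

Gradients have norm at most one, so passing to the real run loses at most $Ne^{-m/2}$. Since $N\le m/\epsilon\le m^2$, $\sqrt\epsilon\ge m^{-1/2}$, and $m\ge3072$, this loss is below $0.1\sqrt\epsilon$. Some fixed $v$ therefore has $\E\norm{\nabla f_1^v(\hat w)}\ge1.1\sqrt\epsilon$, and Jensen's inequality completes the proof.
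\end{proof}

Comparing the two terms of the minimum and using Corollary~\ref{cor:upper}(b) gives the exact order in high dimension.

\begin{corr}\label{cor:tight}
Assume the conditions of Theorem~\ref{thm:lower} and $m\ge(p_{\max}L\Delta/(\mu\epsilon))^2$. The least budget with which an algorithm achieves $\E\norm{\nabla f_\mu(\hat w)}^2\le\epsilon$ on all instances is
\[
\Theta\Bigl(\frac{\sqrt{\omega_3}\,L^3\Delta}{\mu\epsilon^2}\Bigr),
\]
with constants that depend only on $K$.
\end{corr}

Dense problems have $K=1$ and $\omega_3=m=n$. If $\mu=\alpha/(L\sqrt n)$, Theorem~\ref{thm:lower} gives
\[
\Omega\bigl(n\min\{L^4\Delta/(\alpha\epsilon^2),\ L^2/\epsilon\}\bigr)
\]
for $\epsilon\le2^{-10}L^2$ and all large $n$. Thus the exponent $3$ of $\bn$ in the complexity bound of \cite{SHOR18} can be lowered to $1$ and no further. In this parameterization, the dependence on the remaining parameters is matched when $\Delta\le\alpha\epsilon/L^2$.

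\section{Consequences for Bandit Structured Prediction}

\paragraph{Linear Structured Prediction Models.}
For a joint feature map $\phi$, the set $A(x)$ consists of those $i$ with $\phi_i(x,y)\ne0$ for some output $y$. The annealed criterion of \cite{SHOR18} is the expectation of a task loss in $[0,1]$ under probabilities proportional to $\exp(\lambda w^\top\phi(x,y))$. Its gradient is $\lambda$ times the covariance of the task loss with $\phi$. If $\norm\phi\le R$, the upper bounds therefore apply with $L=\lambda R$. The chunking model of \cite{SHOR18} has about $1.5$ million features, of which $0.25\%$ are active on average. Its factor $\bn^{5/2}\approx9\cdot10^8$ is replaced by $\sqrt{\omega_3}\le\sqrt{\bn}\approx61$, up to the numerical constants above.

\paragraph{Frequency Profiles.}
If all features are equally frequent, then $\sqrt{\omega_3}=\bn^{3/2}/n$. For a given number of active features, the complexity thus decreases as the feature space grows. The balance condition of Theorem~\ref{thm:lower} reads $|A|\le K\bn$ in this case. For a power law $p_i=i^{-s}$ with $1/3<s<1$, the number $\bn$ grows like $n^{1-s}$, while $\omega_3\le\sum_{i\ge1}i^{-3s}<\infty$. At fixed $\mu$, Corollary~\ref{cor:upper}(b) is then independent of both $n$ and $\bn$.

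\paragraph{High Accuracy.}
Some condition on the dimension in Corollary~\ref{cor:tight} is necessary, because variance reduction wins as $\epsilon\to0$ with everything else fixed. We record this as a routine transfer of the rate of \cite{CXL23} to sparse Gaussian perturbations, using the recursion of \cite{PAGE21}.

\begin{prop}\label{prop:vr}
If $\bn\ge1$ and $\epsilon\le L^2$, then $\E\norm{\nabla f_\mu(\hat w)}^2\le\epsilon$ can be achieved with $\bigO\bigl(\bn L^2/\epsilon+\bn L^2\Delta/(\mu\epsilon^{3/2})\bigr)$ evaluations in expectation.
\end{prop}

\section{Conclusion}

We have shown that a stationary point of a Gaussian-smoothed Lipschitz objective can be found at a cost proportional to $(\sum_ip_i^3)^{1/2}$, which is at most the square root of the expected number of active features. A two-point stochastic gradient method attains this bound, and it is optimal for balanced sparsity patterns in high dimension. Two cases remain open. One is the optimal joint dependence on $\Delta$ and $\epsilon$ when the dimension is below the threshold of Corollary~\ref{cor:tight}. The other is the exact rate for patterns whose balance constant $K$ is large.

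\section*{Supplementary Material}
\appendix
\section{Remaining Proofs}

As before, we take $\mu=L=1$ and restore the parameters by \eqref{eq:scale}.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $G$ is the convolution of $\psi$ with the Gaussian density, and so is smooth. Differentiating $\psi$, which is possible almost everywhere, gives the first formula in (a). Differentiating the density gives the second. The symmetry of $u$ gives the third.

For (b), let $a_i=\partial_i\psi(w+u)$, so that $\sum_i\E a_i^2\le1$. Differentiating the density in $\partial_iG=\E a_i$ gives
\[
\partial_j\partial_iG=\E[a_iu_j],\qquad\partial_k\partial_j\partial_iG=\E[a_i(u_ju_k-\delta_{jk})].
\]
The functions $1$, $u_j$, $u_ju_k$ for $j<k$, and $(u_j^2-1)/\sqrt2$ are orthonormal. Bessel's inequality yields
\[
(\partial_iG)^2\le\E a_i^2,\qquad\sum_j(\partial_j\partial_iG)^2\le\E a_i^2,\qquad\sum_{j,k}(\partial_k\partial_j\partial_iG)^2\le2\,\E a_i^2 .
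\]
Summing over $i$ proves (b).

For (c), $Y$ is an odd, $1$-Lipschitz function of $u$. It has mean zero, so the Gaussian variance and tail bounds apply. Finally, $\E Y^4\le\int_0^\infty8r^3e^{-r^2/2}dr=16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For a constant learning rate $h$, the coefficient $\kappa_k=\kappa$ is constant, and Theorem~\ref{thm:upper} gives
\[
\E\norm{\nabla_Jf_1(\hat w)}^2\le\frac{\Delta}{Nh}+\kappa h .
\]
In setting (a), each term is at most $\epsilon/2$.

In setting (b), $\omega_2(J)\le2\omega_3/\epsilon$, so $\kappa\le4\sqrt{\omega_3}+60\omega_3h/\epsilon=6\sqrt{\omega_3}$. The two terms are at most $0.3\epsilon$ and $0.2\epsilon$. For the untrained features, note that $\partial_iG_x$ vanishes unless $i\in A(x)$. Hence $(\partial_if_1)^2\le p_i\E_x(\partial_iG_x)^2$, and at every point
\[
\sum_{i\notin J}(\partial_if_1)^2\le\frac\epsilon2\,\E_x\norm{\nabla G_x}^2\le\frac\epsilon2 .
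\]
The three contributions sum to at most $\epsilon$.

For general $\mu$ and $L$, we have $|f_\mu(w)-f(w)|\le\mu L\,\E\norm{u_{A(x)}}\le\mu L\sqrt{\bn}$. This proves the last statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vr}]
Let $b=\lceil14\bn/\epsilon\rceil$, $h=1/(2\sqrt{b\bn})\le1/2$, and $T=\lceil4\Delta/(h\epsilon)\rceil$. A \emph{batch estimate} at $w$ is the average of $b$ independent copies of $Y\bu$ from Algorithm~\ref{alg}. It is unbiased. Its variance is at most $7\bn/b$, since $\E[Y^2\norm{\bu}^2]\le4\sqrt3\,\bn$ by Lemma~\ref{lem:smooth}(c) and Cauchy--Schwarz given $x$.

Let $s_0$ be a batch estimate at $w_0=0$, and set $w_{k+1}=w_k-hs_k$. With probability $1/b$, let $s_{k+1}$ be a batch estimate at $w_{k+1}$. Otherwise draw fresh $x$ and $\bu$, and set
\[
s_{k+1}=s_k+\bigl(F(w_{k+1}+\bu,x)-F(w_k+\bu,x)\bigr)\bu .
\]
Given the past, this increment has mean $\nabla f_1(w_{k+1})-\nabla f_1(w_k)$ and second moment at most $\bn h^2\norm{s_k}^2$. The errors $q_k=\E\norm{s_k-\nabla f_1(w_k)}^2$ thus satisfy $q_0\le7\bn/b$ and
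\[
q_{k+1}\le\frac{7\bn}{b^2}+\Bigl(1-\frac1b\Bigr)\bigl(q_k+\bn h^2\E\norm{s_k}^2\bigr).
\]
Unrolling and using $b\bn h^2=1/4$ gives $\sum_{k<T}q_k\le7\bn T/b+\frac14\sum_{k<T}\E\norm{s_k}^2$. Since $\nabla f_1$ is $1$-Lipschitz,
\[
\E f_1(w_{k+1})\le\E f_1(w_k)-\frac h2\bigl(\E\norm{\nabla f_1(w_k)}^2+(1-h)\E\norm{s_k}^2-q_k\bigr).
\]
Summing shows that a uniformly chosen iterate among the first $T$ has expected squared gradient norm at most $2\Delta/(hT)+7\bn/b\le\epsilon$. The expected number of evaluations is at most $2b+4T$, which is of the stated order.
\end{proof}

\end{document}
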